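# *Exact* Phase Transitions in Tensor Completion: Missing Blocks and a Convex Relaxation with No Gap

Claude

*Autonomous unpublished manuscript*

**Abstract.** Nuclear norm minimization stops recovering a missing block of a low rank matrix well before the block stops being identifiable. We ask whether this gap survives when the data have more than two modes. For a random tensor of order $d\ge3$, with Tucker rank proportional to the dimension and a missing corner block, we determine the exact phase transition (PT) of the sum of nuclear norms. For $d=3$, this relaxation recovers *every identifiable rank fraction* if and only if the untreated fraction of each mode is at least
$$\beta_*=\frac{4\,\Gamma(1/3)^3}{3\pi^2+4\,\Gamma(1/3)^3}=0.7220\ldots$$
Each single unfolding, in contrast, always leaves a gap. As the rank fraction $\beta$ increases to $\beta_*$, the gap of the sum closes like $\exp(-(K+o(1))/\sqrt{\beta_*-\beta})$, with an explicit $K\approx0.567$.

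## 1. Introduction

When some units of a panel receive an irreversible treatment at a common date, their untreated outcomes form a missing block. Capponi and Stojnic [1] analyzed nuclear norm completion of such a block in an $n\times n$ matrix of rank $\beta n$, with $\eta n\ge n/2$ rows and columns fully observed. For Haar distributed singular spaces, the worst case PT is $\beta=\frac12-\sqrt{\eta(1-\eta)}$. Independent row and column spaces double this value [2]. The block is identifiable for all $\beta<\eta$, so convexity has a substantial price. At $\eta=3/4$, the two transitions are at $0.067$ and $0.134$.

Many panels have a third mode. Bilateral trade is indexed by exporter, importer and year. If a group of countries forms a customs union, the counterfactual flows within the group form a missing corner of a three-way array. The standard convex method for such arrays minimizes the sum of the nuclear norms of the unfoldings. We ask: *what is the price of convexity for a missing block of a tensor, and can it be zero?*

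*Main challenges.* (i) For a matrix, the optimal dual certificate is explicit. For a tensor, the certificate can be divided among the unfoldings, and one must optimize over all divisions. (ii) The unfoldings rearrange the same entries, so they cannot be treated as independent random matrices. (iii) Near the identifiability limit, the certificate of each single unfolding blows up.

*Main contributions.* (i) For every $d\ge3$ we prove a sharp PT, located by a deterministic convex problem over a Marchenko–Pastur law. In the success region, recovery is stable under arbitrary deviations from low rank (Theorem 1). (ii) For $d=3$ we find in closed form when the PT coincides with the identifiability limit, and how the two curves separate (Theorem 2). (iii) A region without a gap also exists for each $d\ge4$. For large $d$, a window of width $O(1/d)$ in $\eta$ separates recovery of no rank fraction from recovery of every identifiable one (Theorem 3).

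### 1.1. Related prior work

Three lines of work are relevant.

(i) *Missing blocks in matrices.* Athey et al. [3] introduced nuclear norm completion for causal panels. Entrywise guarantees followed in [4, 5]. The closest works to ours are [1, 2]. We use their asymptotic regime and spectral law, and our Proposition 1 extends their spectral recovery condition.

(ii) *Sums of nuclear norms.* The relaxation goes back to [6, 7]. For Gaussian measurements, [8, 9] show that a combination of norms does not improve the order of the sample complexity of its best component. The lower bounds are extended to optimal weights in [10], which also records the standard duality between sums of norms and divisions of a certificate.

(iii) *Structured missingness in tensors.* Zhang [11] completes Tucker tensors by linear algebra from a cross of observations. Bordino, Berrett and Klopp [12] give minimax rates for a spectral method in multilayer panels, and survey tensor methods for causal data. We know of no earlier exact PT for convex completion of a missing tensor block.

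*Key highlights.* In our setting the sum can attain the information-theoretic limit although none of its summands does. This is compatible with [8, 9, 10], which concern other measurements and orders of magnitude. Our analysis at the spectral edge borrows two classical ideas: power weights for homogeneous kernels [13, Ch. IX], and the inverse squared logarithmic correction caused by truncating a scale invariant inequality [14]. The resulting singularity has the form familiar from the Kosterlitz–Thouless transition [15].

## 2. Preliminaries on the model

Fix $d\ge3$. For $X\in(\mathbb R^n)^{\otimes d}$, let $X_{(i)}$ be its $n\times n^{d-1}$ unfolding along mode $i$. We write $\|\cdot\|$, $\|\cdot\|_*$ and $\|\cdot\|_F$ for the operator, nuclear and Frobenius norms, and set
$$\|X\|_\Sigma=\sum_{i=1}^d\|X_{(i)}\|_* .$$

### 2.1. Choice of $X_{sol}$

The ground truth is
$$X_{sol}=L+E,\qquad L=k^{-(d-1)/2}\,(U_1\otimes\cdots\otimes U_d)\,C .$$
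Each $U_i\in\mathbb R^{n\times k}$ is Haar distributed with orthonormal columns. The $U_i$ may depend on each other, and may be equal. The core $C\in(\mathbb R^k)^{\otimes d}$ has independent $N(0,1)$ entries and is independent of the $U_i$. The deviation $E$ is arbitrary.

### 2.2. Choice of the mask

An entry is missing when all its indices exceed $l$. Let $P$ be the projection on the last $n-l$ coordinates, and put $Q=P^{\otimes(d-1)}$ and $\mathcal P=P^{\otimes d}$. We study
$$\hat X\in\arg\min\{\|X\|_\Sigma:\ (I-\mathcal P)X=(I-\mathcal P)X_{sol}\}. \tag{1}$$

Suppose $E=0$. If $k\le l$, the upper left observed block $Y_{11}$ of $L_{(1)}$ has rank $k$ almost surely. The missing block is then $Y_{21}Y_{11}^{+}Y_{12}$, where $Y_{12},Y_{21}$ are the other observed blocks. If $k>l$, the range of each $U_i$ contains a nonzero vector fixed by $P$. The Gaussian coefficient of $L$ along the product of these vectors is independent of the data, so no method recovers $L$. Thus $k=l$ is the *identifiability limit*.

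From now on
$$k/n\to\beta,\qquad l/n\to\eta,\qquad 0<\beta<\eta<1,$$
and we set
$$\tau=1-\eta,\qquad \kappa=\tau^{d-1},\qquad q(x)=\frac{x}{1-x}.$$
We abbreviate "with probability tending to one" by w.h.p.

## 3. Mathematical analysis

We start with a deterministic statement, valid for any tensor $L$. Let $S_i$ be the polar factor of $L_{(i)}$, also viewed as a tensor. Let $\Pi_i$ and $\Pi_i'$ project on the orthogonal complements of its column and row spaces. The subdifferential formula for the nuclear norm [16] gives
$$\|(L+W)_{(i)}\|_*-\|L_{(i)}\|_*\ \ge\ \langle S_i,W\rangle+\|\Pi_iW_{(i)}\Pi_i'\|_* , \tag{2}$$
and the right side is the directional derivative at $L$.

Suppose that $P\Pi_iP$ and $Q\Pi_i'Q$ are invertible on the ranges of $P$ and $Q$. Let $\sigma^2$ be the minimum over $i$ of the product of their least eigenvalues there. For $R=\mathcal PR$, define
$$[R]_i=\big\|(P\Pi_iP)^{-1/2}R_{(i)}(Q\Pi_i'Q)^{-1/2}\big\| .$$

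**Proposition 1** (Algebraic recovery condition). *Suppose there are tensors $R_i=\mathcal PR_i$ with*
$$\sum_iR_i=\mathcal P\sum_iS_i,\qquad [R_i]_i\le t<1 . \tag{3}$$
*Then for every $E$, every solution of (1) satisfies*
$$\|\hat X-X_{sol}\|_\Sigma\le \frac{2\|E\|_\Sigma}{(1-t)\sigma}.$$

*Proof.* For $W=\mathcal PW$, the matrices $\Pi_iW_{(i)}\Pi_i'$ and $(P\Pi_iP)^{1/2}W_{(i)}(Q\Pi_i'Q)^{1/2}$ have the same nonzero singular values. Hence
$$[R]_i=\max_{0\ne W=\mathcal PW}\frac{|\langle R,W\rangle|}{\|\Pi_iW_{(i)}\Pi_i'\|_*},\qquad \|\Pi_iW_{(i)}\Pi_i'\|_*\ge\sigma\|W_{(i)}\|_* . \tag{4}$$
Summing (2) and using (3) gives $\|L+W\|_\Sigma-\|L\|_\Sigma\ge(1-t)\sigma\|W\|_\Sigma$. For $W=\hat X-X_{sol}$, optimality and the triangle inequality bound the left side by $2\|E\|_\Sigma$. ∎

### 3.1. Feasibility of condition (3)

Set
$$c_l=\sqrt{\eta(1-\beta)}-\sqrt{\beta\tau},\qquad c_u=\sqrt{\eta(1-\beta)}+\sqrt{\beta\tau},\qquad x_l=c_l^2,\qquad x_u=c_u^2 .$$
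Then $0<x_l<x_u\le1$ and $c_lc_u=\eta-\beta$. We also write
$$\Delta(x)=(x_u-x)(x-x_l)=4\beta\eta(1-x)-(x-\beta-\eta)^2 .$$

The next lemma is known. The limit law is Wachter's [17], derived also in [1]. Convergence of the least eigenvalue follows from strong asymptotic freeness [18].

**Lemma 1.** *Let $x_{i,1},\dots,x_{i,k}$ be the eigenvalues of $U_i^T(I-P)U_i$. In probability, their minimum tends to $x_l$ and their empirical law tends to*
$$\mu(dx)=\frac{\sqrt{\Delta(x)_+}}{2\pi\beta x(1-x)}\,dx+(1-\tau/\beta)_+\,\delta_1(dx).$$
*The mean of $\mu$ is $\eta$.*

The law that governs the tensor problem is
$$\nu(dx)=\frac{1-x}{\tau}\,\mu(dx)=\frac{\sqrt{\Delta(x)_+}}{2\pi\beta\tau x}\,dx ,$$
a scaled Marchenko–Pastur law. Let $x_1,\dots,x_d$ be independent with law $\nu$. Write $\mathbb E_i$ for integration over all variables except $x_i$. Note that
$$\mathbb E\,q(x_1)\le\tau^{-1}\int x\,d\mu=q(\eta). \tag{5}$$

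For $w,\omega\in L^2(\nu^{\otimes d})$, define nonnegative functions of $x_i$ by
$$A_i(w)^2=\mathbb E_iw^2-\kappa(\mathbb E_iw)^2,\qquad B_i(\omega)^2=\mathbb E_i\omega^2+\frac{\kappa}{1-\kappa}(\mathbb E_i\omega)^2 .$$
Our central quantity is
$$\boxed{\ \theta(\beta,\eta)=\sup_{w\ne0}\ \frac{d\sqrt\kappa\;\mathbb Ew}{\sum_{i}\mathbb E\big[\sqrt{q(x_i)}\,A_i(w)\big]}\ } \tag{6}$$

A *splitting* is a family $\omega_1,\dots,\omega_d\in L^2(\nu^{\otimes d})$ with $\sum_i\omega_i=d$. A *step function* on $[0,1]^d$ is constant on the product cells of a finite partition of $[0,1]$ into intervals.

**Lemma 2** (Duality). *We have*
$$\theta^2=\min_{\text{splittings}}\ \max_i\ \operatorname{ess\,sup}\ \frac{\kappa B_i(\omega_i)^2}{q(x_i)} . \tag{7}$$
*For each $t>\theta$ there are step functions $\omega_i$, summing to $d$ everywhere, such that $\kappa B_i(\omega_i)^2\le t^2q(x_i)$ for all $x_i$ in a neighborhood of $[x_l,1]$ in $[0,1]$.*

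**Lemma 3** (Monotonicity). *The function $\theta$ is strictly decreasing in $\eta$. It is nondecreasing in $\beta$ on $1-\eta\le\beta<\eta$.*

Both lemmas are proved in Appendix A. Taking $w=1$ in (6), together with (5), and $\omega_i=1$ in (7) gives
$$\frac{q(\kappa)}{q(\eta)}\le\theta^2\le\frac{q(\kappa)}{q(x_l)} . \tag{8}$$
In particular $\theta<1$ for $\eta$ near one. Define
$$\eta_d(\beta)=\inf\{\eta\in(\beta,1):\ \theta(\beta,\eta)<1\}.$$
By Lemma 3, $\theta<1$ for $\eta>\eta_d(\beta)$, and $\theta>1$ for $\beta<\eta<\eta_d(\beta)$.

**Theorem 1** (Phase transition). *The curve $\eta=\eta_d(\beta)$ is the PT of (1), in the following sense.*

*(i) If $\theta<1$ and $\varepsilon>0$, then w.h.p., for all $E$ and all solutions of (1),*
$$\|\hat X-X_{sol}\|_\Sigma\le\frac{2+\varepsilon}{(1-\theta)\sqrt{x_l(1-\kappa)}}\,\|E\|_\Sigma .$$
*In particular, $L$ is the unique solution when $E=0$.*

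*(ii) If $\theta>1$ and $E=0$, there is a constant $\delta>0$ such that w.h.p. every solution satisfies $\|\hat X-L\|_F\ge\delta\|L\|_F$.*

*Proof.* Error terms are in probability, and in operator norm for matrices.

**1) Asymptotic diagonalization.** Rotate the columns of each $U_i$ so that $U_i^TPU_i=\operatorname{diag}(1-x_{i,a})$, and apply the inverse rotations to $C$. The core remains standard Gaussian and independent of the $U_i$. For a step function $f$, put
$$T[f]=k^{-(d-1)/2}(U_1\otimes\cdots\otimes U_d)(f\circ C),$$
where $f\circ C$ has entries $f(x_{1,a_1},\dots,x_{d,a_d})\,C_{a_1\dots a_d}$. Thus $T[1]=L$.

Fix a mode $i$. Write $U=U_i$, $D=\operatorname{diag}(x_{i,a})$, $N=k^{d-1}$ and $\tilde U=\bigotimes_{j\ne i}U_j$. Then
$$T[f]_{(i)}=UF_f,\qquad F_f=N^{-1/2}(f\circ C)_{(i)}\tilde U^T .$$
We claim that, for step functions $f,g$,
$$F_1F_1^T=I+o(1),\qquad F_fQF_g^T=\kappa\,(\mathbb E_i[fg])(D)+o(1). \tag{9}$$

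Condition on the $U_j$. The matrix $\tilde U^TQ\tilde U$ is diagonal, with entries $\prod_{j\ne i}(1-x_{j,a_j})$. The conditional mean of $F_fQF_g^T$ is therefore diagonal. The measures $k^{-1}\sum_a(1-x_{j,a})\delta_{x_{j,a}}$ converge to the atomless measure $\tau\nu$, so this mean is $\kappa(\mathbb E_i[fg])(D)+o(1)$.

For fixed unit vectors $u,v$, the scalar $u^TF_fQF_g^Tv$ is an average of $N$ independent products of two Gaussians with bounded variances. By Bernstein's inequality, it deviates from its mean by more than $\varepsilon$ with probability at most $2e^{-c_\varepsilon N}$. A union bound over two $1/4$-nets of size at most $9^k$ proves the second claim, because $N/k\to\infty$. The first claim follows in the same way. This step is where $d\ge3$ is needed.

The polar factor is $S_i=UV^T$, where $V^T=(F_1F_1^T)^{-1/2}F_1=F_1+o(1)$. Consequently
$$V^TQV=\kappa I+o(1),\qquad F_fQV=\kappa(\mathbb E_if)(D)+o(1). \tag{10}$$
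With Lemma 1, this also gives $\sigma^2\to x_l(1-\kappa)$.

**2) Recovery.** Choose $t\in(\theta,1)$ and the step splitting of Lemma 2. Set
$$R_i=\mathcal P\big(S_i-L+T[\omega_i]\big).$$
Since $\sum_i\omega_i=d$, the equality in (3) holds exactly. Moreover, $(R_i)_{(i)}=PUF_{\omega_i}Q+o(1)$.

The matrix $(P\Pi_iP)^{-1/2}PU$ has Gram matrix $(I-D)D^{-1}$. On the range of $Q$,
$$(Q\Pi_i'Q)^{-1}=Q+QV(I-V^TQV)^{-1}V^TQ .$$
By (9) and (10),
$$F_{\omega_i}Q(Q\Pi_i'Q)^{-1}QF_{\omega_i}^T=\kappa B_i(\omega_i)^2(D)+o(1).$$
It follows that
$$[R_i]_i^2=\max_a\frac{\kappa B_i(\omega_i)^2(x_{i,a})}{q(x_{i,a})}+o(1)\le t^2+o(1).$$
Taking $t$ close to $\theta$ and applying Proposition 1 proves (i).

**3) Failure.** By (5), the numerator and denominator in (6) are continuous on $L^2$. So some step function $w$ has ratio greater than one. Put $W=-\mathcal PT[w]$, so that $W_{(i)}=-PUF_wQ$ and $\|W\|_F^2=O(k)$ w.h.p. From (10),
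$$\langle S_i,W\rangle=-\operatorname{tr}\big((I-D)F_wQV\big)=-k\tau\kappa\,\mathbb Ew+o(k).$$
The Gram matrix of $\Pi_iPU$ is $D(I-D)$, and $F_wQ\Pi_i'QF_w^T=\kappa A_i(w)^2(D)+o(1)$. Hence
$$\begin{aligned}\|\Pi_iW_{(i)}\Pi_i'\|_*&=\sum_a\sqrt{\kappa x_{i,a}(1-x_{i,a})}\,A_i(w)(x_{i,a})+o(k)\\&=k\tau\sqrt\kappa\;\mathbb E\big[\sqrt{q(x_i)}A_i(w)\big]+o(k).\end{aligned}$$
By the choice of $w$, the right sides of (2) sum to at most $-\delta_1k$ w.h.p., for some constant $\delta_1>0$.

To turn this derivative into a finite decrease, drop the mode index and write
$$S+tW=(U+tWV)(V+t\Pi'W^TU)^T+t\Pi W\Pi'-t^2(WV)(U^TW\Pi').$$
Apply $\|YZ\|_*\le\frac12(\|Y\|_F^2+\|Z\|_F^2)$ to the first and last terms. For $t>0$ this gives
$$\|S+tW\|_*\le k+t\big(\langle S,W\rangle+\|\Pi W\Pi'\|_*\big)+t^2\|W\|_F^2 .$$
Also $\|L_{(i)}-S_i\|_*=o(k)$. For a small fixed $t$, we obtain $\|L+tW\|_\Sigma\le\|L\|_\Sigma-\delta_2k$ w.h.p., with $\delta_2>0$. Since $L+tW$ is feasible, every solution has $\|\hat X-L\|_\Sigma\ge\delta_2k$. Part (ii) follows from $\|\cdot\|_\Sigma\le d\sqrt n\,\|\cdot\|_F$ and $\|L\|_F^2=k+o(k)$. ∎

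For comparison, we record what happens with only one unfolding, and with an adversarial core.

**Proposition 2** (Two baselines). *Let $E=0$. The following hold w.h.p.*

*(i) Minimizing the nuclear norm of one unfolding recovers $L$ if $x_l>\kappa$, and fails if $x_l<\kappa$.*

*(ii) Program (1) recovers $L$ for all cores simultaneously if $x_l>(1-x_l)^{d-1}$. It fails for some core if $x_l<(1-x_l)^{d-1}$.*

*Proof.* (i) Step 2 with $\omega_i=1$ gives $[\mathcal PS_i]_i^2\to q(\kappa)/q(x_l)$. Now use (2) and (4).

(ii) Let $s=1-x_l$. For any core, the column and row spaces of $L_{(i)}$ lie in the ranges of $U$ and $\tilde U$. Since $\|PU\|^2\to s$ and $\|Q\tilde U\|^2\to s^{d-1}$, we have $[\mathcal PS_i]_i^2\le q(s)q(s^{d-1})+o(1)$, uniformly in the core. This product is below one exactly when $s+s^{d-1}<1$.

Conversely, let $u_i$ be a unit vector in the range of $U_i$ that maximizes $\|Pu_i\|$. Take $L=\bigotimes_i u_i$ and $W=-\bigotimes_i(Pu_i/\|Pu_i\|)$. The right side of (2) tends to $-s^{d/2}+\sqrt{(1-s)(1-s^{d-1})}$, which is negative when $s+s^{d-1}>1$. ∎

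At $d=2$, the condition in (ii) reads $x_l>1/2$, which is the PT of [1]. Since $x_l\to0$ as $\beta\uparrow\eta$, both baselines leave a gap for every $\eta$.

### 3.2. Operating next to the identifiability limit

Define
$$\lambda(\beta)=\frac{4\,\Gamma(1/3)^3}{3\pi^2}\cdot\frac{1-\beta}{\beta},\qquad \gamma=\frac13\sum_{j\ge1}\frac1{(3j+1)^2}=0.04057\ldots$$
The number $\beta_*$ of the abstract is the solution of $\lambda(\beta)=1$. The next lemma is the main analytic step, and is proved in Appendix B.

**Lemma 4** (Edge asymptotics). *Let $d=3$. As $\ell\to\infty$,*
$$\theta(\beta,\beta+e^{-\ell})^2=\lambda(\beta)\left(1-\frac{4\pi^2\gamma+o(1)}{\ell^2}\right), \tag{11}$$
*uniformly for $\beta$ in compact subsets of $[0.72,1)$. The inequality "$\ge$" holds uniformly on compact subsets of $(0,1)$.*

**Theorem 2** (Closing of the gap). *Let $d=3$.*

*(i) The PT meets the identifiability limit exactly from $\beta_*$ on:*
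$$\boxed{\ \eta_3(\beta)=\beta\quad\Longleftrightarrow\quad\beta\ge\beta_*=\frac{4\,\Gamma(1/3)^3}{3\pi^2+4\,\Gamma(1/3)^3}\ }$$

*(ii) If $\eta\ge\beta_*$, then $\theta<1$ for every $\beta\in(0,\eta)$. If $\eta<\beta_*$, then $\theta>1$ for all $\beta$ sufficiently close to $\eta$.*

*(iii) As $\beta\uparrow\beta_*$,*
$$\boxed{\ \eta_3(\beta)-\beta=\exp\left(-\frac{K+o(1)}{\sqrt{\beta_*-\beta}}\right),\qquad K=2\pi\sqrt{\gamma\beta_*(1-\beta_*)}\approx0.567\ }$$

*Proof.* (i) For large $\ell$, Lemma 4 gives $\theta(\beta,\beta+e^{-\ell})<1$ if $\lambda(\beta)\le1$, and $\theta(\beta,\beta+e^{-\ell})>1$ if $\lambda(\beta)>1$. Monotonicity in $\eta$ gives the claim.

(ii) Apply Lemma 4 with $\beta=\eta-e^{-\ell}$, so that $\lambda(\beta)=\lambda(\eta)+O(e^{-\ell})$. This proves both statements for $\beta$ close to $\eta$. For $\eta\ge\beta_*$, Lemma 3 extends $\theta<1$ to all $\beta\in[\tau,\eta)$. For $\beta\le\tau$, we have $c_l\ge\eta-\tau>\tau$ because $\eta>2/3$. Then $x_l>\kappa$, and (8) gives $\theta<1$.

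(iii) We have $\lambda(\beta)-1=(\beta_*-\beta)/(\beta(1-\beta_*))$. Fix $K'>0$ and take $\ell=K'/\sqrt{\beta_*-\beta}$ in (11). Then
$$\theta^2-1=(\beta_*-\beta)\left(\frac1{\beta_*(1-\beta_*)}-\frac{4\pi^2\gamma}{K'^2}+o(1)\right).$$
This is eventually negative if $K'<K$, and eventually positive if $K'>K$. Monotonicity in $\eta$ finishes the proof. ∎

**Theorem 3** (Higher orders). *Let $d\ge4$.*

*(i) If $\eta<(1-\eta)^{d-1}$, then $\theta>1$ for every $\beta\in(0,\eta)$.*

*(ii) If $\eta\ge49(1-\eta)^{d-2}$, then $\theta<1$ for every $\beta\in(0,\eta)$.*

*As $d\to\infty$, both boundaries lie at $\eta=(\log d-\log\log d+O(1))/d$.*

*Proof.* Part (i) follows from the lower bound in (8).

For (ii), note that $\Delta(x)/x\le(c_u-c_l)^2=4\beta\tau$. Hence the density of $\sqrt{x_i}$ is at most $2/(\pi\sqrt{\beta\tau})$. The variables $u_i=\nu([0,x_i])$ are independent and uniform on $[0,1]$, and
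$$\sqrt{x_i}\ge c_l+\sqrt{\beta\tau}\,u_i\ge\sqrt{\eta(1-\beta)}\,u_i\ge\sqrt{\eta\tau}\,u_i .$$
Take $\omega_i=du_i/\sum_ju_j$. The AM–GM inequality applied to $\sum_{j\ne i}u_j$ gives
$$\mathbb E_i\omega_i^2\le\Big(\frac d{d-1}\Big)^2\Big(\frac{d-1}{d-3}\Big)^{d-1}u_i^2\le48u_i^2 .$$
Since $B_i(\omega_i)^2\le\mathbb E_i\omega_i^2/(1-\kappa)$, we obtain $\theta^2\le48\kappa/((1-\kappa)\eta\tau)$. This is below one when $(48+\eta\tau)\tau^{d-2}<\eta$, which the hypothesis implies. The final assertion follows by taking logarithms in the two boundary equations. ∎

### 3.3. Interpretation of the results

The function $\omega_i/d$ is the share of the certificate that mode $i$ carries for a given entry of the core. A small $x_i$ means that the corresponding factor is barely visible in the untreated part of mode $i$, so this share is expensive. A single unfolding must carry everything, and its least visible factor decides the outcome.

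The sum can pass that load to the other modes. It is in difficulty only where all the $x_i$ are small at once. For $d=3$ the problem in this corner is scale invariant, and its optimal splitting is $\omega_i=3x_i^{3/2}/\sum_jx_j^{3/2}$. The cost of this splitting is $\lambda(\beta)$, which explains the appearance of $\Gamma(1/3)$.

## 4. Numerical values

The table lists the supremum of recoverable $\beta$. All entries are evaluations of closed formulas, not simulations.

| Setting | $\eta=0.75$ | $\eta=0.8$ | $\eta=0.9$ |
|---|---|---|---|
| Matrix, worst case [1] | 0.067 | 0.100 | 0.200 |
| Matrix, independent spaces [2] | 0.134 | 0.200 | 0.400 |
| $d=3$, sum, worst core (Proposition 2) | 0.138 | 0.182 | 0.303 |
| $d=3$, one unfolding (Proposition 2) | 0.509 | 0.619 | 0.832 |
| **$d=3$, sum (Theorem 2)** | **0.750** | **0.800** | **0.900** |
| Identifiability limit | 0.750 | 0.800 | 0.900 |

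## 5. Conclusion

We located the phase transition of the sum of nuclear norms for a missing tensor block, in every order $d\ge3$. For a random three-way array, convexity costs nothing in recoverable rank exactly when the treated fraction of each mode is at most $1-\beta_*\approx27.8\%$. Proposition 2 shows that this fails for a single unfolding and for an adversarial core.

All statements take $n\to\infty$ first. For approximately low rank tensors we proved stability in $\|\cdot\|_\Sigma$. We did not determine the exact residual Frobenius error.

## Appendix A. Proofs of Lemmas 2 and 3

### A.1. Proof of Lemma 2

For fixed $x_i$, the quadratic forms $A_i^2$ and $B_i^2$ correspond to the mutually inverse operators $I-\kappa\mathbb E_i$ and $I+\frac\kappa{1-\kappa}\mathbb E_i$. So $A_i$ and $B_i$ are dual norms. For any splitting,
$$d\,\mathbb Ew=\sum_i\mathbb E[w\omega_i]\le\sum_i\mathbb E[A_i(w)B_i(\omega_i)].$$
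This proves "$\le$" in (7), and shows that $\theta$ is finite.

For the converse, let $\mathcal K_i=\{\omega:\kappa B_i(\omega)^2\le\theta^2q(x_i)\text{ a.e.}\}$. This set is convex and closed in $L^2$, and bounded by (5). It is therefore weakly compact. Its support function is $\theta\kappa^{-1/2}\,\mathbb E[\sqrt{q(x_i)}A_i(w)]$. By (6), the support function of $\sum_i\mathcal K_i$ is at least $d\,\mathbb Ew$ for every $w$. By separation, the constant $d$ belongs to $\sum_i\mathcal K_i$. This proves (7).

Now take an optimal splitting, and suppose first that $x_u<1$. Partition $[x_l,x_u]$ into short intervals, and average each $\omega_i$ over the product cells. The sum remains $d$. By Jensen's inequality, the new $\kappa B_i^2$ on an interval is at most $\theta^2$ times the maximum of $q$ on that interval. Extend the first interval to $0$ and the last to $1$. Since $q$ is increasing and $\log q$ is uniformly continuous near $[x_l,x_u]$, a fine enough partition has the required property.

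If $x_u=1$, first reset all $\omega_j$ to $1$ on the event $\{\max_jx_j>1-\delta\}$. For $x_i\le1-\delta$, this event has conditional probability at most $r=d\,\nu((1-\delta,1])$. The reset raises $\mathbb E_i\omega_i^2$ by at most $r$, and changes $\mathbb E_i\omega_i$ by at most $\sqrt r\,(1+B_i(\omega_i))$. As $q\ge q(x_l)>0$, the ratio in (7) increases by $O(\sqrt r)$. For $x_i>1-\delta$, the new ratio is at most $q(\kappa)/q(1-\delta)$, which tends to zero with $\delta$. Choose $\delta$ small, and average as before with $(1-\delta,1]$ as the last interval. ∎

### A.2. Proof of Lemma 3

Let $m=\tau\nu$, with density $\sqrt{\Delta_+}/(2\pi\beta x)$. Let $x(u)$, $0\le u\le\tau$, be its continuous quantile function, with $x(0)=x_l$. In the coordinates $u_j$, a splitting lives on $[0,\tau]^d$, and
$$\kappa B_i(\omega)^2=\int_J\omega^2+\frac{(\int_J\omega)^2}{1-|J|},\qquad J=[0,\tau]^{d-1}.$$
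This is the least squared $L^2$ norm of a mean zero extension of $\omega$ from $J$ to $[0,1]^{d-1}$. It therefore cannot increase when $J$ shrinks. Marking a second pair of parameters by primes and restricting an optimal splitting, we get
$$\theta'^2\le\theta^2\sup_{0\le u<\tau'}\frac{q(x(u))}{q(x'(u))}\qquad\text{whenever }\tau'\le\tau. \tag{12}$$

Let $\beta'=\beta$ and $\eta'>\eta$. The function
$$\Delta'(x)-\Delta(x)=(\eta'-\eta)\big(2\beta-\eta-\eta'+2(1-2\beta)x\big)$$
is affine and negative at $0$. So $m'([0,x])-m([0,x])$ is first nonincreasing and then nondecreasing. It is negative just to the right of $x_l$, because $x_l'>x_l$, and it equals $\tau'-\tau<0$ at $x=1$. Hence it is negative on all of $(x_l,1]$. Thus $x'(u)>x(u)$ on the compact interval $[0,\tau']$, and (12) gives $\theta'<\theta$.

Let $\eta'=\eta$ and $\tau\le\beta'<\beta$. The function $\Delta'/\beta'^2-\Delta/\beta^2$ is a concave quadratic. Its values at $0$ and $1$ are
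$$(\eta/\beta-1)^2-(\eta/\beta'-1)^2<0,\qquad(1-\tau/\beta)^2-(1-\tau/\beta')^2>0 .$$
So the density of $m'-m$ is first nonpositive and then nonnegative. The masses are equal, hence $x'(u)\ge x(u)$, and (12) gives $\theta'\le\theta$. ∎

## Appendix B. Proof of Lemma 4

### B.1. Scale invariant coordinates

Let $\eta=\beta+e^{-\ell}$. All estimates are uniform on the compact sets of $\beta$ in the statement. In the variable $c=\sqrt x$, the measure $\tau\nu$ has density
$$p(c)=\rho\sqrt{(1-c^2/x_u)(1-x_l/c^2)}\quad\text{on }[c_l,c_u],\qquad\rho=\frac{c_u}{\pi\beta}.$$
Put $\alpha=\Gamma(1/3)^3/3$. From $c_u=2\sqrt{\beta(1-\beta)}+O(e^{-\ell})$ and $c_lc_u=e^{-\ell}$, we get
$$\alpha\rho^2=\lambda(\beta)+O(e^{-\ell}),\qquad e^{-\ell}\le c_l=O(e^{-\ell}). \tag{13}$$
Since $\kappa=\tau^2$,
$$\kappa B_1(\omega)^2=\iint\omega^2\,p(c_2)p(c_3)\,dc_2dc_3+\frac1{1-\tau^2}\Big(\iint\omega\,p(c_2)p(c_3)\,dc_2dc_3\Big)^2. \tag{14}$$

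Write $(c_1,c_2,c_3)=(c,cy,cz)$ and $v_j=c_j^3/\sum_ic_i^3$, so that $v_1=(1+y^3+z^3)^{-1}$. Dirichlet's integral is
$$\iint_{(0,\infty)^2}v_1^r\,dy\,dz=\frac{\Gamma(1/3)^2\,\Gamma(r-2/3)}{9\,\Gamma(r)},\qquad r>2/3 .$$
It shows that $3v_1/\alpha$ and $9v_1^2/\alpha$ are probability densities in $(y,z)$. Denote their expectations by $\mathbf E$ and $\tilde{\mathbf E}$. Then $\tilde{\mathbf E}f=\mathbf E[3v_1f]$. Under $\mathbf E$, the vector $v$ has the exchangeable Dirichlet$(\frac13,\frac13,\frac13)$ law.

Let $\xi_j=\log(c_1/c_j)=\frac13\log(v_1/v_j)$. These variables have moments of all orders under both laws. Write $\langle f\rangle=\sum_jv_jf_j$ and
$$\mathcal V=\langle\xi^2\rangle-\langle\xi\rangle^2=\sum_{i<j}v_iv_j(\xi_i-\xi_j)^2 .$$
We have $\mathbf Ev_1v_2=1/18$. After weighting by $v_1v_2$, the ratio $v_1/v_2$ is a ratio of two independent Gamma$(4/3)$ variables. The logarithm of each has variance $\sum_{j\ge0}(j+4/3)^{-2}=27\gamma$. Therefore
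$$\mathbf E\mathcal V=3\cdot\tfrac1{18}\cdot\tfrac19\cdot54\gamma=\gamma .$$
Exchangeability gives $\tilde{\mathbf E}\mathcal V=\mathbf E\mathcal V$, and $\tilde{\mathbf E}\langle\xi^r\rangle=\mathbf E\sum_{i,j}v_iv_j\log^r(c_i/c_j)$ for $r=1,2$. Hence
$$\tilde{\mathbf E}\langle\xi\rangle=0,\qquad\tilde{\mathbf E}\langle\xi^2\rangle=2\gamma,\qquad\tilde{\mathbf E}\big[\langle\xi\rangle^2\big]=\gamma . \tag{15}$$

Finally, put $s=\ell^{-1}\log(1/c)$ and $s_j=\ell^{-1}\log(1/c_j)=s+\xi_j/\ell$. By (13), $s\in[0,1]$ on the support of $p$.

### B.2. Upper bound

Fix $b\in(0,\pi)$. Choose a smooth compactly supported $h$ on $\mathbb R$ with $h(s)=2\log\cos(b(s-\frac12))$ on $[0,1]$. On that interval, $2h''+h'^2=-4b^2$. Use the splitting
$$\omega_i=\frac{3c_i^3e^{-h(s_i)}}{\sum_jc_j^3e^{-h(s_j)}} .$$
By symmetry it suffices to treat $i=1$. We have $\omega_1=3v_1H$, where
$$H=\Big(\sum_jv_je^{h(s)-h(s+\xi_j/\ell)}\Big)^{-1}.$$

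For fixed $s$ and $v$, regard $H$ as a function of the increments $\xi_j/\ell$. It is bounded together with its first three derivatives, uniformly in $s$ and $v$. Taylor's formula gives $H=1+O(|\xi|/\ell)$ and
$$H^2=1+\frac{2h'\langle\xi\rangle}{\ell}+\frac{(h''-h'^2)\langle\xi^2\rangle+3h'^2\langle\xi\rangle^2}{\ell^2}+O\Big(\frac{|\xi|^3}{\ell^3}\Big).$$
By (15), uniformly for $s\in[0,1]$,
$$\tilde{\mathbf E}H^2=1+\frac{\gamma(2h''+h'^2)}{\ell^2}+O(\ell^{-3})=1-\frac{4b^2\gamma}{\ell^2}+O(\ell^{-3}). \tag{16}$$

It remains to control the second term of (14), which matters away from the edge. Let $Z=\min\{1,\max(y,z)^2\}$. Since $p(c)\le\rho\sqrt{(1-c^2)_+}$,
$$p(cy)p(cz)\le\rho^2(1-c^2Z/2).$$
The density of $(y,z)$ under $\tilde{\mathbf E}$ is at most $9/\alpha<3/2$. So for $t<1$ the event $\{Z\le t\}$ has probability at most $3t/2$, and $\tilde{\mathbf E}Z\ge1/3$. The two integrals in (14) therefore satisfy
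$$\iint\omega_1^2\,pp\le\alpha\rho^2c^2\Big(\tilde{\mathbf E}H^2-c^2\big(\tfrac16-o(1)\big)\Big),$$
$$0\le\iint\omega_1\,pp\le\alpha\rho^2c^2\,\mathbf EH=\alpha\rho^2c^2(1+o(1)).$$

For $\beta\ge0.72$ and large $\ell$, we have $\alpha\rho^2\le1.02$ and $(1-\tau^2)^{-1}\le9/8$. Since $\frac98(1.02)-\frac16<0.99$, for large $\ell$ we obtain
$$\frac{\kappa B_1(\omega_1)^2}{q(c^2)}\le\alpha\rho^2(1-c^2)\big(\tilde{\mathbf E}H^2+0.99c^2\big)\le\alpha\rho^2\,\tilde{\mathbf E}H^2 .$$
Combine this with (7), (13) and (16), and let $b\uparrow\pi$. This proves "$\le$" in (11).

### B.3. Lower bound

Fix a nonzero $\Psi\in C_c^1((0,1))$, extended by zero to $\mathbb R$, and put $g_j=\Psi(s_j)^2$. By (13), there is $\varepsilon>0$ such that $p(c)=\rho(1+O(e^{-\varepsilon\ell}))$ and $c=O(e^{-\varepsilon\ell})$ wherever $\Psi(s)\ne0$.

Take an optimal splitting in (7). Dropping the second term of (14) gives
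$$\iint\omega_i^2\,pp\le\frac{\theta^2c_i^2}{1-c_i^2}.$$
Multiply by $g_ic_i^{-3}p(c_i)$, integrate over $c_i$, and sum over $i$. On the left, the Cauchy–Schwarz inequality and $\sum_i\omega_i=3$ give
$$\sum_i\frac{g_i\omega_i^2}{c_i^3}\ge\frac{9M}{\sum_ic_i^3},\qquad M=\Big(\sum_j\frac{v_j}{g_j}\Big)^{-1},$$
where $M=0$ if some $g_j=0$. Changing variables to $(s,y,z)$ yields
$$\theta^2\ge\alpha\rho^2\big(1-O(e^{-\varepsilon\ell})\big)\,\frac{\mathbf E\int_{\mathbb R}M\,ds}{\int\Psi^2}. \tag{17}$$

We compare the harmonic mean $M$ with the arithmetic mean $\langle g\rangle$. By translation invariance, $\int\langle g\rangle\,ds=\int\Psi^2$ for each $(y,z)$. For positive $g_j$,
$$0\le\langle g\rangle-M=M\sum_{i<j}v_iv_j\frac{(g_i-g_j)^2}{g_ig_j}\le2\sum_{i<j}(\sqrt{g_i}-\sqrt{g_j})^2 . \tag{18}$$
The last step uses $M\le(v_i/g_i+v_j/g_j)^{-1}$, which bounds each term by $(g_i-g_j)^2/(g_i+g_j)$. The outer bounds in (18) extend to $g_j\ge0$ by continuity.

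It follows that
$$\ell^2(\langle g\rangle-M)\longrightarrow4\Psi'(s)^2\,\mathcal V\qquad\text{for almost every }s.$$
Where $\Psi(s)\ne0$, this comes from the identity in (18). Where $\Psi(s)=\Psi'(s)=0$, it comes from the upper bound. The remaining points are countable.

By (18), $\ell^2(\langle g\rangle-M)$ is also $O(|\xi|^2)$, and it vanishes unless $s$ lies in one of the three unit intervals $(0,1)-\xi_j/\ell$. Dominated convergence, first in $s$ and then in $(y,z)$, gives
$$\mathbf E\int M\,ds=\int\Psi^2-\frac{4\gamma}{\ell^2}\int\Psi'^2+o(\ell^{-2}).$$
The infimum of $\int\Psi'^2/\int\Psi^2$ over $C_c^1((0,1))$ is $\pi^2$. Together with (13) and (17), this proves "$\ge$" in (11). ∎

## References

[1] A. Capponi and M. Stojnic. Exact error in matrix completion: approximately low-rank structures and missing blocks. arXiv:2401.00578.

[2] A. Capponi and M. Stojnic. Causal inference (C-inf): asymmetric scenario of typical phase transitions. arXiv:2301.00801.

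[3] S. Athey, M. Bayati, N. Doudchenko, G. Imbens and K. Khosravi. Matrix completion methods for causal panel data models. *J. Amer. Statist. Assoc.* 116 (2021).

[4] J. Choi and M. Yuan. Matrix completion when missing is not at random and its applications in causal panel data models. arXiv:2308.02364.

[5] Y. Yan and M. J. Wainwright. Entrywise inference for missing panel data: a simple and instance-optimal approach. arXiv:2401.13665.

[6] J. Liu, P. Musialski, P. Wonka and J. Ye. Tensor completion for estimating missing values in visual data. *IEEE Trans. Pattern Anal. Mach. Intell.* 35 (2013).

[7] S. Gandy, B. Recht and I. Yamada. Tensor completion and low-n-rank tensor recovery via convex optimization. *Inverse Problems* 27 (2011).

[8] C. Mu, B. Huang, J. Wright and D. Goldfarb. Square deal: lower bounds and improved relaxations for tensor recovery. arXiv:1307.5870.

[9] S. Oymak, A. Jalali, M. Fazel, Y. C. Eldar and B. Hassibi. Simultaneously structured models with application to sparse and low-rank matrices. *IEEE Trans. Inform. Theory* 61 (2015).

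[10] M. Kliesch, S. J. Szarek and P. Jung. Simultaneous structures in convex signal recovery: revisiting the convex combination of norms. arXiv:1904.07893.

[11] A. Zhang. Cross: efficient low-rank tensor completion. *Ann. Statist.* 47 (2019).

[12] A. Bordino, T. B. Berrett and O. Klopp. Estimation of linear functionals in multilayer panels under staggered adoption. arXiv:2607.06330.

[13] G. H. Hardy, J. E. Littlewood and G. Pólya. *Inequalities.* Cambridge University Press, 1934.

[14] N. G. de Bruijn and H. S. Wilf. On Hilbert's inequality in $n$ dimensions. *Bull. Amer. Math. Soc.* 68 (1962).

[15] J. M. Kosterlitz. The critical properties of the two-dimensional xy model. *J. Phys. C* 7 (1974).

[16] G. A. Watson. Characterization of the subdifferential of some matrix norms. *Linear Algebra Appl.* 170 (1992).

[17] K. W. Wachter. The limiting empirical measure of multiple discriminant ratios. *Ann. Statist.* 8 (1980).

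[18] B. Collins and C. Male. The strong asymptotic freeness of Haar and deterministic matrices. *Ann. Sci. Éc. Norm. Supér.* 47 (2014).
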